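# A Short Proof of the Sampling Theorem for Continuous Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative flow networks (GFlowNets) learn to sample from an unnormalized measure by enforcing a local conservation law. On general state spaces, their correctness rests on the main theorem of Lahlou et al. (2023): a σ-finite flow that matches a reward samples from the normalized reward. We prove this theorem in two short steps. A chain of inequalities shows that the flow has finite mass. Substituting one test function into the flow-matching condition then gives the result. The proof never compares the flow with the occupation measure of the sampler, and it needs no recurrence theory and no separate argument for termination.

## 1 Introduction

A generative flow network (GFlowNet; Bengio et al., 2021) builds an object by following a random trajectory from a source state to a sink state. The method is justified by a *sampling theorem*: if flow is conserved, and the flow into the sink equals the reward, then the last state before the sink is distributed in proportion to the reward.

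Lahlou et al. (2023, Theorem 1) extended this theorem to continuous and hybrid spaces. Their proof first shows that the flow is a multiple of the *occupation measure*, which counts the expected visits of the sampler to each set. This is more than the theorem asks for, since only the last state of a trajectory matters.

Our **contribution** is a proof that goes directly to the last state. Flow matching is an identity for bounded test functions that vanish at the source. For a suitable test function, that identity is the sampling theorem. The proof covers the full statement, including σ-finite flows, and uses only some of its hypotheses.

§2 describes earlier proofs and the ideas that we borrow. §3 outlines the argument and states the theorem. §A fixes notation, **§B and §C contain the whole proof**, and §D gives two examples about the hypotheses.

## 2 Background and related work

We write $\mu$ for the flow, $P_F$ for the policy, $s_0$ for the source, $R$ for the reward on the terminating states $\mathcal X$, and $P_\top$ for the law of the output. Definitions are in §3.

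### 2.1 Sampling theorems on general spaces

**Induction over layers.** Lahlou et al. (2023) partition the state space using the supports of the measures $P_F^n(s_0,-)$. A strong induction over the parts shows that $\mu=\mu(\{s_0\})\sum_nP_F^n(s_0,-)$ away from the sink. Their proof uses this result (their Proposition 4) and five lemmas, two of which only unfold the definition of $P_\top$.

**Recurrence.** Deleu and Bengio (2023) view a GFlowNet as a chain that restarts after each sample. Their sampling theorem relies on uniqueness, up to scale, of the invariant measure of a Harris recurrent chain.

**Finite flows.** The closest result is Theorem 2 of Brunswic et al. (2024), which was formalized in Lean by Brunswic (2026) and applied by Korolev et al. (2026). It allows cycles and also bounds the expected trajectory length. It assumes that the flow is finite and that no flow enters the source, so both facts must be proved before it yields the theorem of Lahlou et al.

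Under those two assumptions, the shortest earlier route that we know uses a domination recorded by Brunswic et al. (2025, §2). With $Z=\mu(\{s_0\})$, it can be condensed to four steps:

1. An induction gives $Z\sum_nP_F^n(s_0,-)\le\mu$ away from the sink.
2. Conservation of total mass gives $Z=R(\mathcal X)$.
3. Since $\mu$ is finite, the sampler terminates almost surely.
4. The inequality $ZP_\top\le R$ now compares measures of equal mass, so it is an equality.

Our comparison in §3.1 is with this condensed argument, rather than with the text of the appendices or the Lean code of those papers.

### 2.2 Ideas used in the proof

The first-step equation for hitting probabilities is classical (Norris, 1997, §1.3). Testing a balance equation against the solution of a Poisson equation is the generator form of Stein's method (Barbour, 1988). For GFlowNets, da Silva et al. (2026) use harmonic hitting probabilities to study mixtures, with the sampling property as an input.

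We also borrow a device from Lemma 4 of Lahlou et al. (2023): to show that a set is empty, show that it is open and cannot be reached. They apply it to the parents of $s_0$. We apply it to the states from which a trajectory can last too long.

## 3 The sampling theorem for generalized GFlowNets

### 3.1 Summary of the argument

1. **The flow is finite.** Let $U_n$ be the set of states from which one can take $n$ steps without reaching the sink. Flow into $U_n$ comes only from $U_{n+1}$, and $U_n$ is eventually empty.
2. **One test function suffices.** Let $h(s)$ be the probability of terminating in a set $B$ when starting from $s$. Flow matching, applied to $h-h(s_0)$ away from the sink, reads $R(B)-h(s_0)R(\mathcal X)=0$.

The first step supplies a fact that the finite-flow argument also needs in this setting. The second replaces all four steps of that argument and needs nothing about flow into the source. Table 1 lists what each proof uses.

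**Table 1.** Ingredients of the three proofs. Numbers in the second column refer to Lahlou et al. (2023).

| Ingredient | Induction over layers | Finite-flow argument | This paper |
|---|---|---|---|
| The flow is finite | follows from Prop. 4 | assumed | Lemma B.1 |
| No flow enters the source | Lemma 4 | assumed | not used |
| The sampler terminates | Lemma 1, Prop. 4 | step 3 | not used |
| Comparison with the occupation measure | Prop. 4 | step 1 | not used |
| $\mu(\{s_0\})=R(\mathcal X)$ | Lemma 7 | step 2 | not used |
| Continuity of $P_F$ | used in Prop. 4 | not used | not used |
| First-step equation for $h$ | not used | not used | Eq. (6) |

### 3.2 The state space

Paragraphs marked (⋆) give intuition and are not part of the proof.

Let $\bar{\mathcal S}$ be a topological space with Borel σ-algebra $\Sigma$. It has a *source* $s_0$ and a *sink* $\bot\ne s_0$, whose singletons are open and closed. Put $\mathcal S=\bar{\mathcal S}\setminus\{\bot\}$. We fix a transition kernel $\kappa$ on $\bar{\mathcal S}$, the *reference kernel*, with four properties.

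- **(G1) Accessibility.** Every nonempty open set $U$ has $\kappa^m(s_0,U)>0$ for some $m\ge0$.
- **(G2) Absorbing sink.** $\kappa(\bot,-)=\delta_\bot$.
- **(G3) Continuity.** The map $s\mapsto\kappa(s,A)$ is continuous for each $A\in\Sigma$.
- **(G4) Finite absorption.** For some $N\ge1$, the measure $\kappa^N(s_0,-)$ is supported on $\{\bot\}$, that is, $\kappa^N(s_0,\mathcal S)=0$.

The set of *terminating states* is $\mathcal X=\{s\in\mathcal S:\kappa(s,\{\bot\})>0\}$.

These properties are among the axioms of a *finitely absorbing measurable pointed graph* in Lahlou et al. (2023), with "support" understood as in their proof (see §D). Their definition also includes a reference measure, a backward reference kernel and a normalization of $\kappa(s,\{\bot\})$, which we do not need.

(⋆) On a finite graph, $\kappa$ is the adjacency matrix. Condition (G4) bounds only the trajectories that start at the source. Conditions (G1) and (G3) will extend the bound to every starting state.

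### 3.3 Flows

Let $P_F$ be a Markov kernel on $\bar{\mathcal S}$ with $P_F(s,-)\ll\kappa(s,-)$ for every $s$. Write

$$P_Ff(s)=\int f(s')\,P_F(s,ds'),\qquad q(s)=P_F(s,\{\bot\}).$$

Absolute continuity gives $P_F(\bot,-)=\delta_\bot$, and $q=0$ on $\mathcal S\setminus\mathcal X$.

**Definition 1 (Flow matching).** Let $\mu$ be a σ-finite measure on $\bar{\mathcal S}$. The pair $(\mu,P_F)$ is a *flow* if

$$\int_{\bar{\mathcal S}}f\,d\mu=\int_{\mathcal S}P_Ff\,d\mu\tag{1}$$

for every bounded measurable $f$ with $f(s_0)=0$.

We use (1) only when $f$ is an indicator or when both integrals converge absolutely.

**Definition 2 (Reward matching).** Let $R$ be a measure on $\mathcal X$ with $0<R(\mathcal X)<\infty$. A flow *matches* $R$ if

$$R(B)=\int_Bq\,d\mu\qquad\text{for every measurable }B\subseteq\mathcal X.\tag{2}$$

**Definition 3 (Terminating state measure).** Under $\mathbb P_s$, let $(X_n)_{n\ge0}$ be the Markov chain with kernel $P_F$ started at $s$. For measurable $B\subseteq\mathcal X$, set

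$$P_\top(B)=\sum_{n\ge0}\mathbb P_{s_0}(X_n\in B,\ X_{n+1}=\bot).\tag{3}$$

The next statement, proved in §C, is Theorem 1 of Lahlou et al. (2023) with the unused hypotheses removed.

**Theorem 1.** *Assume (G1)–(G4), and let $(\mu,P_F)$ be a flow that matches $R$. Then $P_\top$ is a probability measure, and for every measurable $B\subseteq\mathcal X$,*

$$P_\top(B)=\frac{R(B)}{R(\mathcal X)}.$$

(⋆) Value each unit of flow by its chance of eventually leaving through $B$. A step of the policy preserves this value on average. Flow enters with value $P_\top(B)$ per unit, and it leaves with value 1 through $B$ and 0 elsewhere. The theorem says that the two totals agree.

## 4 Conclusion

The sampling theorem is the flow-matching condition evaluated at a centred hitting probability. The topology and the bound on trajectory lengths serve only to make the flow finite. Any other condition that ensures finiteness can therefore replace them, with no change to §C.

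## A Notation for transition kernels

A transition kernel $K$ assigns a measure $K(s,-)$ to each state, with $s\mapsto K(s,A)$ measurable for every $A\in\Sigma$. Its powers start from $K^0(s,-)=\delta_s$ and satisfy the Chapman–Kolmogorov identity in $[0,\infty]$:

$$K^{m+n}(s,A)=\int K^m(s,ds')\,K^n(s',A).$$

Under $\mathbb P_s$, the state $X_n$ has law $P_F^n(s,-)$. Conditioning on $X_n$ therefore gives

$$\mathbb P_s(X_n\in B,\ X_{n+1}=\bot)=P_F^n(q\mathbf 1_B)(s).\tag{4}$$

## B An auxiliary lemma

**Lemma B.1.** *Under (G1)–(G4), every flow satisfies $\mu(\mathcal S)\le N\mu(\{s_0\})<\infty$.*

**Proof.** Let $U_n=\{s\in\bar{\mathcal S}:\kappa^n(s,\mathcal S)>0\}$. These sets are measurable, $U_0=\mathcal S$, and $U_n\subseteq\mathcal S$ by (G2). A nonnegative function has positive integral exactly when it is positive on a set of positive measure. So Chapman–Kolmogorov gives

$$\kappa^m(s,U_n)>0\iff s\in U_{m+n}\iff\kappa^n(s,U_m)>0.\tag{5}$$

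In particular, $U_N=\{s:\kappa(s,U_{N-1})>0\}$, which is open by (G3). For every $m$, (G4) gives $\kappa^N(s_0,U_m)=0$, so $\kappa^m(s_0,U_N)=0$ by (5). Hence $U_N=\emptyset$ by (G1).

If $s\notin U_{n+1}$, then $\kappa(s,U_n)=0$ by (5), and so $P_F(s,U_n)=0$. Applying (1) to the indicator of $U_n\setminus\{s_0\}$ therefore yields

$$\mu(U_n)\le\mu(\{s_0\})+\int_{\mathcal S}P_F(s,U_n)\,\mu(ds)\le\mu(\{s_0\})+\mu(U_{n+1}).$$

Chaining these inequalities for $n=0,\dots,N-1$ gives $\mu(\mathcal S)\le N\mu(\{s_0\})$. The right side is finite because $\mu$ is σ-finite. ∎

## C Proof of the main theorem

**Theorem 1 (restated).** *Assume (G1)–(G4), and let $(\mu,P_F)$ be a flow that matches $R$. Then $P_\top$ is the probability measure $R/R(\mathcal X)$.*

**Proof.** Fix a measurable $B\subseteq\mathcal X$ and put $p=P_\top(B)$. Define the measurable function

$$h=\sum_{n\ge0}P_F^n(q\mathbf 1_B).$$

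The chain never leaves $\bot$, so it jumps from $\mathcal S$ to $\bot$ at most once. By (4), $h(s)$ is thus the probability that the chain started at $s$ makes this jump from $B$. In particular $0\le h\le1$, $h(\bot)=0$ and $h(s_0)=p$. On $\mathcal S$ we have

$$h-P_Fh=q\mathbf 1_B,\qquad\mathbf 1_{\mathcal S}-P_F\mathbf 1_{\mathcal S}=q.\tag{6}$$

The first identity comes from splitting off the term $n=0$ of the series. The second holds because $P_F(s,-)$ has mass one.

The function $f=h-p\mathbf 1_{\mathcal S}$ is bounded and vanishes at $s_0$ and at $\bot$. Since $\mu(\mathcal S)<\infty$ by Lemma B.1, we may subtract the two sides of (1). Using (6), then (2) and the fact that $q=0$ on $\mathcal S\setminus\mathcal X$, we obtain

$$0=\int_{\mathcal S}(f-P_Ff)\,d\mu=\int_{\mathcal S}(\mathbf 1_B-p)\,q\,d\mu=R(B)-p\,R(\mathcal X).$$

Hence $P_\top(B)=R(B)/R(\mathcal X)$ for every $B$. In particular, $P_\top$ is a probability measure. ∎

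## D Two examples about the hypotheses

Neither example is used in the proof.

**Example 1 (Almost sure termination does not suffice).** Give $\bar{\mathcal S}=\{s_0,y,\bot\}\cup\{1,2,\dots\}$ the discrete topology. Let $\kappa=P_F$ move from $s_0$ to $y$ with probability $1/2$, and to $k\ge1$ with probability $2^{-k-1}$. It moves from $k\ge2$ to $k-1$, and from $1$, $y$ and $\bot$ to $\bot$.

Conditions (G1)–(G3) hold, and every trajectory terminates. The counting measure on $\{\bot,1,2,\dots\}$ defines a σ-finite flow that matches $R=\delta_1$, yet $P_\top=\frac12(\delta_1+\delta_y)$. Here flow arrives from infinity, which is what Lemma B.1 rules out.

**The meaning of "support".** Lahlou et al. write finite absorption as $\operatorname{supp}\kappa^N(s_0,-)=\{\bot\}$. They use it in the sense of (G4), to deduce $P_F^N(s_0,-)=\delta_\bot$ in their Proposition 4.

One could instead read it topologically, requiring only that each point of $\mathcal S$ have a null open neighbourhood. This implies (G4) whenever $\mathcal S$ is Lindelöf, for instance second countable, because countably many such neighbourhoods then cover $\mathcal S$. On arbitrary spaces the topological reading makes the theorem false, as the next example shows. So (G4) is the appropriate reading.

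**Example 2 (Topological support does not suffice).** Let $Y$ be the set of countable ordinals, with the initial segments as open sets. Its Borel sets are the countable sets and their complements. Let $D$ be the probability measure that vanishes on countable sets. Each point has a $D$-null neighbourhood, and each nonempty open set contains $0$.

Let $\bar{\mathcal S}$ be the disjoint union of $\{s_0\}$, $\{\bot\}$ and copies $Y_1,Y_2,\dots$ of $Y$. Write $a_k$ and $D_k$ for the copies of $\delta_0$ and $D$ on $Y_k$, and put $D_0=\delta_\bot$. Define $\kappa=P_F$ by

$$\kappa(s_0,-)=\sum_{k\ge1}2^{-k}a_k,\qquad\kappa(s,-)=D_{k-1}\ \ (s\in Y_k),\qquad\kappa(\bot,-)=\delta_\bot.$$

Then (G1)–(G3) hold, and $\kappa^2(s_0,-)=\sum_{k\ge1}2^{-k}D_{k-1}$ has topological support $\{\bot\}$.

The other axioms of Lahlou et al. hold with the reference measure $\nu=\delta_{s_0}+\delta_\bot+\sum_{k\ge1}(a_k+D_k)$. For the backward reference kernel, take $0$ at $s_0$, $a_1+D_1$ at $\bot$, $2^{-k}\delta_{s_0}$ at the point $0$ of $Y_k$, and $a_{k+1}+D_{k+1}$ on the rest of $Y_k$.

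The measure

$$\mu=\delta_{s_0}+\sum_{k\ge1}2^{-k}a_k+\sum_{k\ge0}(1+2^{-k})D_k$$

satisfies flow matching, because $\mu(Y_k)=1+2^{-(k-1)}$ is the coefficient of $D_{k-1}$. It matches $R=\frac12a_1+\frac32D_1$ on $\mathcal X=Y_1$. However, $P_\top=\frac12a_1+\frac12D_1$ is not proportional to $R$.
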